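# Communication Efficiency Implies Exact Unlearning: The Optimal Price of Total Variation Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact federated unlearning is cheap when the learner is stable in total variation (TV). Stability is usually obtained one algorithm at a time, with noise that grows with the number of loss evaluations. We show that it is governed by the number of bits the server broadcasts. Consider any protocol that averages $k$ bounded statistics of $n$ records per round and broadcasts $B$ bits in total, using arbitrary decision rules. Changing only the server's rule makes it $\rho$-TV stable, while every decision remains correct for statistics within $O(\sqrt{B\log k}/(\rho n))$ of the true ones. A record can then be unlearned exactly with at most $2\rho$ reruns in expectation. A matching lower bound determines the optimal stability of one-round protocols up to a constant factor. The main tool is a selection theorem valid in every metric space of Markov type 2. It also shows that the worst-case separation modulus of $N$-point subsets of $L_p$ is $\Theta(\sqrt{p\log N})$ for $2\le p\lesssim\log N$, and that $N$-point subsets of any space of Markov type 2 have Euclidean distortion $O(\sqrt{\log N}\log\log N)$. The cost bounds count client work and communication, not server computation.

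**Index Terms.** Federated learning, exact unlearning, zeroth-order optimization, total variation stability, Markov type.

## I. Introduction

Federated zeroth-order methods train large models with short messages. Clients probe their losses along directions generated from shared seeds, and the server broadcasts a compact update [2], [3]. Such a system must also honor deletion requests. The strongest requirement, exact unlearning, asks that its state afterwards be distributed as if the record had never been present.

Yin et al. [1] meet this requirement by making two particular zeroth-order learners TV stable, through subsampling and Gaussian noise. Their noise grows with the square root of the number of probes. For the noisy learner, their bound on the replay probability also exceeds the stability parameter by a factor that grows with the square root of the training length.

A server often probes much more than it says. It may test many seeds and broadcast a sparse, quantized or low-rank update. Perturbing every probe then protects information that is never released. On the other hand, the rule that selects the update can be arbitrarily discontinuous. We therefore ask:

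> *Can every communication-efficient protocol be made TV stable and exactly unlearnable, and what is the smallest possible loss of accuracy?*

We answer both parts. For one round with $k$ probes, a $B$-bit broadcast and tolerance $\alpha$, the general-purpose methods compare as follows.

| Method | Order of the stability $\rho$ |
|---|---|
| Gaussian noise on every probe | $\sqrt{k\log k}/(\alpha n)$ |
| Exponential mechanism [8] | $B/(\alpha n)$ |
| Subsampling | $\log k/(\alpha^2n)$ |
| **This paper** | $\sqrt{B\log k}/(\alpha n)$ |

The contributions are the following.

1. We prove a stable selection theorem. On a space of Markov type 2, any $B$-bit rule has a randomized version that is $O(\sqrt B/\alpha)$-Lipschitz in Hellinger distance and only takes decisions that the rule takes within distance $\alpha$.
2. We use it to make any protocol TV stable without changing the clients' computation, memory or message sizes. The accompanying exact-unlearning procedure costs at most $2\rho$ expected reruns, whatever the number of rounds.
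3. We show that the better of the last two rows of the table is optimal up to a constant when $B^2\le k\le2^B$.
4. We obtain sharp random-partition bounds for $L_p$, and partition and embedding bounds for all spaces of Markov type 2.

## II. Related Work

### A. Federated Zeroth-Order Optimization and Unlearning

FedKSeed [2] and DeComFL [3] encode updates by seeds and scalars. Ginart et al. [7] used randomized quantization to unlearn $k$-means. Ullah et al. [4] introduced the framework of TV stability and coupling, which [6] and [1] carry to federated training.

The closest general result is by Ullah and Arora [5]. For $T$ adaptive linear queries they use Gaussian noise and obtain relative unlearning cost $O(\rho\sqrt T)$, improved to $\widetilde O(\rho)$ for prefix sums. Near-optimal utility bounds are known for special classes such as smooth strongly convex losses [9]. Our results assume nothing about the loss or the decision rule.

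### B. Random Partitions and Embeddings

When the decision is "name a nearby point", stable selection is the problem of separating random partitions. The separation modulus of $N$ points is $O(\log N)$ in general [13] and $O(\sqrt{\log N})$ in Hilbert space, by [14] and dimension reduction. Naor and Ren [15] and Krauthgamer, Petruschka and Sapir [16] proved $\mathrm{poly}(p)\sqrt{\log N}$ for $L_p$ with $p>2$. The former also obtained Euclidean distortion $p^3(\log N)^{1/2+o(1)}$. Both works use the Mazur map. We find the sharp dependence on $p$ for separation, and our argument needs no linear structure.

Markov type is due to Ball [10], and it was used to control average distances in [17]. We borrow the idea of bounding a heat kernel's gradient by its entropy increment from random walk theory [19], [20]. Our lower bound uses a volume estimate in the spirit of Hardt and Talwar [22].

## III. Preliminaries

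### A. Federated Protocols

Records come from a finite alphabet and are distributed among clients. Admissible datasets $D$ have between $n$ and $n_{\max}>n$ records in total. No bound depends on the alphabet or on $n_{\max}$. We write $D^-$ for an admissible dataset obtained by deleting one record from $D$. We condition on shared seeds and other data-independent randomness.

**Definition 1 (Protocol).** Fix a normed space $Z$. In round $r\le R$, after broadcasts $y=(y_1,\dots,y_{r-1})$, each client computes an upload in $Z$ from $y$ and its own data. The server forms their average $v_y(D)$, weighted equally or by local size, and broadcasts
$$y_r=g_y(v_y(D))\in\{0,1\}^{B_r},\qquad B_r\ge1.$$
The rules $g_y$ are arbitrary, and the model is a function of the transcript $(y_1,\dots,y_R)$. We put $B=\sum_rB_r$. The protocol has *sensitivity* $\Delta>0$ if $\|v_y(D)-v_y(D^-)\|\le\Delta$ for all $y,D,D^-$.

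In a *$k$-probe protocol*, $Z=\ell_\infty^k$ and $v_y(D)$ is the average over all records $x$ of a vector $\varphi_y(x)\in[-1,1]^k$. Its entries may be loss values or clipped finite differences. Such a protocol has sensitivity $2/n$.

**Definition 2 (Faithfulness).** A transcript is $\alpha$-faithful for $D$ if in every round $y_r=g_y(v)$ for some $v$ with $\|v-v_y(D)\|\le\alpha$.

Any guarantee of the protocol that tolerates aggregation error $\alpha$ holds for every $\alpha$-faithful transcript.

### B. Unlearning and Stability

**Definition 3 (Exact unlearning).** An unlearning procedure is exact if, applied to the learner's result on $D$, it returns a model and saved state with the same joint law as the learner's result on $D^-$.

**Definition 4 (TV stability).** A learner is $\rho$-TV stable if its output laws on $D$ and $D^-$ are always within TV distance $\rho$.

Write $\mathrm{Hel}(p,q)=\|\sqrt p-\sqrt q\|_2$. By Cauchy–Schwarz, $\mathrm{TV}\le\mathrm{Hel}$.

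### C. Markov Type

**Definition 5 (Markov type 2 [10]).** A metric space has Markov type 2 with constant $\Lambda\ge1$ if, for every stationary reversible finite Markov chain $(X_j)$ with states mapped into the space,
$$\mathbb E\,d(X_0,X_j)^2\le\Lambda^2\,j\;\mathbb E\,d(X_0,X_1)^2\qquad\text{for all }j\ge1.$$

We use three published facts.

- Hilbert space has $\Lambda=1$ [10].
- For $p\ge2$, $L_p$ has $\Lambda\le4\sqrt{p-1}$ [11].
- Alexandrov spaces of nonnegative curvature, including the quadratic Wasserstein space over $\mathbb R^d$, have $\Lambda=O(1)$ [12].

For $p=2+2\ln k$, the norms of $\ell_p^k$ and $\ell_\infty^k$ differ by a factor at most $\sqrt e$. Hence
$$\Lambda(\ell_\infty^k)\le10\sqrt{\ln(2k)}.\tag{1}$$

## IV. Our Method

### A. Stable Selection

For a history $y$ preceding round $r$, let $V_y$ be the finite set of possible aggregates $v_y(D)$. Theorem 1 provides distributions $p_y(\cdot\mid v)$ on broadcasts, for $v\in V_y$, with two properties. Each is supported on values that $g_y$ takes within distance $\alpha$ of $v$. Moreover,
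$$\mathrm{Hel}\big(p_y(\cdot\mid u),p_y(\cdot\mid v)\big)^2\le20\Lambda^2B_r\|u-v\|^2/\alpha^2.\tag{2}$$
This family is fixed before any data are seen.

### B. Learning and Unlearning

**Learning: FedSel.** Run the protocol, but draw $y_r$ from $p_y(\cdot\mid v_y(D))$. The server saves the transcript $Y$, the $R$ aggregates and the total weight.

**Exact unlearning: FedSel-U.** For a prefix $y$, let $P(y)$ and $Q(y)$ be its probabilities under FedSel on $D$ and on $D^-$. The server can compute both from the aggregates along $y$. Set
$$\rho=\frac{5\Lambda\Delta\sqrt B}{\alpha},\qquad e_r=\frac{\rho^2B_r}{2B},\qquad\theta_r=\prod_{s>r}(1-e_s),\tag{3}$$
and assume $\rho\le1$. For a prefix of length $r$ define
$$W_r(y)=\rho\,Q(y)+\frac1\rho\Big(P(y)+Q(y)-2\theta_r\sqrt{P(y)Q(y)}\Big).\tag{4}$$

The procedure has four steps.

1. The requesting client sends the change in its weighted upload for each saved round. The server computes $P(Y)$ and $Q(Y)$.
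2. With probability $\min\{1,Q(Y)/P(Y)\}$, keep $Y$ and go to step 4.
3. Otherwise repeat the following *trial* until one is accepted.
   - Start from the empty prefix $y$ and run the rounds on $D^-$. The requesting client also sends its correction, so that the server knows $v_y(D)$.
   - In round $r$, append $a$ with probability $W_r(ya)/W_{r-1}(y)$. Abandon the trial with the remaining probability.
   - Accept a complete transcript $y$ with probability $(Q(y)-P(y))_+/W_R(y)$.
4. Save the resulting transcript with its aggregates and total weight on $D^-$. Erase the record and all other intermediate data.

A trial costs at most one run of the protocol, plus one client's corrections. Step 1 involves no other client. In a $k$-probe protocol, the corrections require evaluating only the deleted record.

## V. Theoretical Analysis

This section describes the results. The appendix contains their formal statements and proofs.

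### A. Stability, Exact Unlearning, and Cost

The conditions on a stable selection form a convex feasibility problem. A dual certificate of infeasibility is a reversible Markov chain that quickly leaves the region where any given decision is acceptable.

Markov type rules out such a chain. If its steps have mean square length $\delta^2$, it typically stays within distance $\alpha$ of its start for time about $\alpha^2/(\Lambda\delta)^2$. During that time, the entropy of the current decision given the start grows by at most $B$ bits. At some moment it therefore grows at rate $O(\Lambda^2B\delta^2/\alpha^2)$. This rate bounds the squared Hellinger distance between the decision laws at neighboring starting points, which leads to (2) (Theorem 1).

Squared Hellinger distances add over rounds, so FedSel is $\rho$-TV stable (Theorem 2). For $k$-probe protocols, (1) and (3) show that it suffices to take
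$$\alpha=\frac{100\sqrt{B\ln(2k)}}{\rho n}.\tag{5}$$

FedSel-U couples whole transcripts maximally. The function $W_R$ dominates $(Q-P)_+$, has total mass at most $2\rho$, and can be sampled round by round. This gives at most $2\rho$ expected trials (Theorem 3).

### B. Optimality and a Zeroth-Order Application

For one-round $k$-probe protocols with $B^2\le k\le2^B$, Theorem 4 gives the optimal stability as
$$\Theta\Big(\min\Big\{1,\ \frac{\sqrt{B\log k}}{\alpha n},\ \frac{\log k}{\alpha^2n}\Big\}\Big).$$

Because the rule is arbitrary, it may solve a nonconvex problem globally. For example, the best $s$-sparse combination of $K$ seeds under a bounded quadratic loss can be learned with excess empirical risk $O(\sqrt s\log(Kn)/(\rho n))$ (Corollary 1). The exponential mechanism has $s$ in place of $\sqrt s$, and perturbing every probe has $K$.

### C. Consequences for Metric Spaces

Applied to the identity rule, Theorem 1 yields random partitions. Applied to a nearest-point rule, it yields embeddings into Hilbert space at a single scale. Corollary 2 states the resulting bounds.

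### D. Scope

The selection distributions solve a convex program whose size depends on the number of possible aggregates and broadcasts. This is generally exponential, and we do not claim an efficient server.

All broadcast bits count, including those of intermediate rounds. A protocol that broadcasts one scalar per probe thus gets the improved replay bound, but no better tolerance than Gaussian noise gives. As in [1], requests must not depend on the learner's randomness.

## VI. Conclusion

Short broadcasts suffice for TV stability and exact unlearning, whatever the loss or the server's rule. The price is the square root of the number of broadcast bits, with logarithmic dependence on the number of probes, and this is optimal. Efficient implementations for structured rules, and an analogue for approximate differential privacy, are left open.

## References

[1] W. Yin, Y. Yao, F. Dressler, D. Wang, Y. Tao, "Efficient exact unlearning for federated zeroth-order optimization," arXiv:2610.35211, 2026.

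[2] Z. Qin et al., "Federated full-parameter tuning of billion-sized language models with communication cost under 18 kilobytes," ICML, 2024.

[3] Z. Li et al., "Achieving dimension-free communication in federated learning via zeroth-order optimization," ICLR, 2025.

[4] E. Ullah, T. Mai, A. Rao, R. Rossi, R. Arora, "Machine unlearning via algorithmic stability," COLT, 2021.

[5] E. Ullah, R. Arora, "From adaptive query release to machine unlearning," ICML, 2023.

[6] Y. Tao et al., "Communication efficient and provable federated unlearning," Proc. VLDB Endow., 2024.

[7] A. Ginart, M. Guan, G. Valiant, J. Zou, "Making AI forget you: Data deletion in machine learning," NeurIPS, 2019.

[8] F. McSherry, K. Talwar, "Mechanism design via differential privacy," FOCS, 2007.

[9] M. Regehr, G. Kamath, A. Lowy, "Near-optimal machine unlearning utility for smooth strongly convex losses," arXiv:2606.01527, 2026.

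[10] K. Ball, "Markov chains, Riesz transforms and Lipschitz maps," Geom. Funct. Anal., 1992.

[11] A. Naor, Y. Peres, O. Schramm, S. Sheffield, "Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces," Duke Math. J., 2006.

[12] S. Ohta, "Markov type of Alexandrov spaces of non-negative curvature," Mathematika, 2009.

[13] Y. Bartal, "Probabilistic approximation of metric spaces and its algorithmic applications," FOCS, 1996.

[14] M. Charikar, C. Chekuri, A. Goel, S. Guha, S. Plotkin, "Approximating a finite metric by a small number of tree metrics," FOCS, 1998.

[15] A. Naor, K. Ren, "Euclidean embedding, randomized clustering, and Lipschitz extension for finite and doubling subsets of $L_p$ when $p>2$," preprint, 2025.

[16] R. Krauthgamer, N. Petruschka, S. Sapir, "The power of recursive embeddings for $\ell_p$ metrics," 2025.

[17] A. Andoni, A. Naor, O. Neiman, "Snowflake universality of Wasserstein spaces," Ann. Sci. Éc. Norm. Supér., 2018.

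[18] S. Arora, J. R. Lee, A. Naor, "Euclidean distortion and the sparsest cut," J. Amer. Math. Soc., 2008.

[19] A. Erschler, A. Karlsson, "Homomorphisms to $\mathbb R$ constructed from random walks," Ann. Inst. Fourier, 2010.

[20] I. Benjamini, H. Duminil-Copin, G. Kozma, A. Yadin, "Disorder, entropy and harmonic functions," Ann. Probab., 2015.

[21] J. Kleinberg, É. Tardos, "Approximation algorithms for classification problems with pairwise relationships," J. ACM, 2002.

[22] M. Hardt, K. Talwar, "On the geometry of differential privacy," STOC, 2010.

## Appendix: Complete Theoretical Analysis

### A. Stable Selection

Throughout this subsection, $(V,d)$ is a finite metric space of Markov type 2 with constant $\Lambda$, and $\alpha>0$. The map $g:V\to\mathcal A$ is arbitrary, with $|\mathcal A|\le2^B$ for a real number $B\ge1$. Discarding unused labels, assume that $g$ is onto. Put
$$\chi_a(v)=\Big(1-\frac{d(v,g^{-1}(a))}{\alpha}\Big)_+,\qquad U_a=\{v:\chi_a(v)>0\}.$$
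Thus $U_a$ is the set of points at distance less than $\alpha$ from a point labeled $a$.

For nonnegative weights $c_{uv}$ on unordered pairs of distinct points, write
$$\mathcal E(\phi,\psi)=\sum_{\{u,v\}}c_{uv}\big(\phi(u)-\phi(v)\big)\big(\psi(u)-\psi(v)\big),\qquad S=\sum_{\{u,v\}}c_{uv}\,d(u,v)^2,$$
and $\mathcal E(\psi)=\mathcal E(\psi,\psi)$. We first treat one set of weights at a time.

**Lemma 1 (Test functions from the heat flow).** Let $|V|\ge2$, let all $c_{uv}$ be positive, and let $\pi$ be a positive probability vector on $V$. There are functions $\psi_a\ge0$, supported in $U_a$, such that
$$\sum_a\sum_v\pi(v)\psi_a(v)^2\ge\frac14,\qquad\sum_a\mathcal E(\psi_a)\le\frac{4.8\,\Lambda^2BS}{\alpha^2}.$$

*Proof.* Let $(X_t)$ be the stationary continuous-time chain with generator
$$(L\phi)(u)=\frac1{\pi(u)}\sum_{v\ne u}c_{uv}\big(\phi(v)-\phi(u)\big).$$
It is reversible with respect to $\pi$, and $-\langle L\phi,\psi\rangle_\pi=\mathcal E(\phi,\psi)$.

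*The chain moves slowly.* For large $\kappa$, the matrix $I+L/\kappa$ is a reversible transition matrix. Its stationary step has mean square length $2S/\kappa$. The state $X_t$ is obtained by taking a Poisson$(\kappa t)$ number of these steps, so Markov type gives
$$\mathbb E\,d(X_0,X_t)^2\le2\Lambda^2St.$$
With $t^*=\alpha^2/(8\Lambda^2S)$, it follows that
$$\mathbb E\,d(X_0,X_t)\le\alpha/2\qquad\text{for }t\le t^*.\tag{6}$$

*Entropy grows slowly at some time.* Define
$$q_a^t(v)=\Pr[g(X_t)=a\mid X_0=v],\qquad J(t)=-\sum_{a,v}\pi(v)\,q_a^t(v)\ln q_a^t(v).$$
The function $J$ is continuous on $[0,\infty)$, with $J(0)=0$ and $J\le B\ln2$. For $t>0$ we have $q_a^t>0$ and $\partial_tq_a^t=Lq_a^t$. Therefore
$$J'(t)=\sum_a\mathcal E(q_a^t,\ln q_a^t)\ge4\sum_a\mathcal E\big(\sqrt{q_a^t}\big),$$
by the inequality $(x-z)(\ln x-\ln z)\ge4(\sqrt x-\sqrt z)^2$. The mean value theorem gives $t\in(0,t^*)$ with $J'(t)\le B\ln2/t^*$. Fix this $t$ and write $q_a=q_a^t$. Then
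$$\sum_a\mathcal E(\sqrt{q_a})\le\frac{2\ln2\cdot\Lambda^2BS}{\alpha^2}.\tag{7}$$

*Cutting off.* Set $\psi_a=\chi_a\sqrt{q_a}$. Since $0\le\chi_a\le1$ and $\chi_a$ is $(1/\alpha)$-Lipschitz,
$$\big(\psi_a(u)-\psi_a(v)\big)^2\le2\big(\sqrt{q_a(u)}-\sqrt{q_a(v)}\big)^2+2q_a(v)\frac{d(u,v)^2}{\alpha^2}.$$
Multiply by $c_{uv}$ and sum, using $\sum_aq_a(v)=1$ and (7). This gives
$$\sum_a\mathcal E(\psi_a)\le\frac{(4\ln2\cdot\Lambda^2B+2)S}{\alpha^2}\le\frac{4.8\,\Lambda^2BS}{\alpha^2}.$$
Finally, Jensen's inequality and (6) give
$$\sum_{a,v}\pi(v)\psi_a(v)^2=\mathbb E\,\chi_{g(X_t)}(X_0)^2\ge\mathbb E\Big(1-\frac{d(X_0,X_t)}\alpha\Big)_+^2\ge\frac14.\qquad\blacksquare$$

Duality turns this averaged statement into a bound for every pair of points.

**Theorem 1 (Stable selection).** There are probability distributions $p(\cdot\mid v)$ on $\mathcal A$ such that $p(a\mid v)>0$ only if $v\in U_a$, and
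$$\mathrm{Hel}\big(p(\cdot\mid u),p(\cdot\mid v)\big)^2\le\frac{20\Lambda^2B}{\alpha^2}\,d(u,v)^2\qquad\text{for all }u,v\in V.$$

*Proof.* If $U_a=V$ for some $a$, always output $a$. Otherwise put $\lambda=20\Lambda^2B/\alpha^2$. Let $\mathcal C$ be the convex cone of nonnegative arrays $\mu(a,v)$ that vanish when $v\notin U_a$. The functions
$$F_{uv}(\mu)=\sum_a\big(\sqrt{\mu(a,u)}-\sqrt{\mu(a,v)}\big)^2$$
are convex on $\mathcal C$, because the geometric mean is concave. We claim that some $\mu\in\mathcal C$ satisfies
$$F_{uv}(\mu)<\lambda d(u,v)^2\ \text{ for all }u\ne v,\qquad\sum_a\mu(a,v)>1\ \text{ for all }v.\tag{8}$$

The claim suffices. The vectors $(\sqrt{\mu(a,v)})_a$ lie outside the Euclidean unit ball. Normalizing them is the projection onto that ball, which is 1-Lipschitz and preserves supports. The squared entries of the normalized vectors are the required distributions.

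Suppose (8) has no solution. The separation theorem for systems of strict convex inequalities gives $c_{uv}\ge0$ and $h_v\ge0$, not all zero, such that
$$\sum_{\{u,v\}}c_{uv}\big(F_{uv}(\mu)-\lambda d(u,v)^2\big)+\sum_vh_v\Big(1-\sum_a\mu(a,v)\Big)\ge0\qquad\text{for all }\mu\in\mathcal C.$$
Taking $\mu=0$ gives
$$\sum_vh_v\ge\lambda S.\tag{9}$$
In particular $\sum_vh_v>0$, since otherwise all multipliers would vanish.

Now let $\psi\ge0$ be supported in one set $U_a$. Take $\mu(a,\cdot)=s\psi^2$, with all other rows zero, and let $s\to\infty$. We obtain
$$\mathcal E(\psi)\ge\sum_vh_v\psi(v)^2.\tag{10}$$

Add $\varepsilon>0$ to every $c_{uv}$ and every $h_v$, and mark the new quantities by a superscript $\varepsilon$. Inequality (10) persists: $\psi$ vanishes at some point, so
$$\sum_{\{u,v\}}(\psi(u)-\psi(v))^2\ge\sum_v\psi(v)^2.$$
Apply Lemma 1 with the weights $c^\varepsilon$ and with $\pi$ proportional to $h^\varepsilon$. Summing (10) over the resulting functions gives
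$$\frac14\sum_vh_v^\varepsilon\le\sum_{a,v}h_v^\varepsilon\psi_a(v)^2\le\sum_a\mathcal E^\varepsilon(\psi_a)\le0.24\,\lambda S^\varepsilon.$$
Letting $\varepsilon\to0$ yields $\sum_vh_v\le0.96\,\lambda S$. This contradicts (9), because $\sum_vh_v>0$. $\blacksquare$

### B. FedSel Stability and Exact Unlearning

Let $Z$ have Markov type 2 with constant $\Lambda$. Fix a protocol of sensitivity $\Delta$, and suppose the value $\rho=5\Lambda\Delta\sqrt B/\alpha$ from (3) is at most 1.

**Theorem 2 (Stability of every protocol).** FedSel always produces an $\alpha$-faithful transcript. The transcript, and hence the model, is $\rho$-TV stable.

*Proof.* Faithfulness is the support condition of Theorem 1. By (2) and (3), for every history $y$ preceding round $r$,
$$\sum_a\sqrt{p_y(a\mid v_y(D))\,p_y(a\mid v_y(D^-))}\ge1-\frac{10\Lambda^2B_r\Delta^2}{\alpha^2}\ge1-e_r.\tag{11}$$
Sum out the broadcasts from last to first. Over complete transcripts this gives
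$$\sum_y\sqrt{P(y)Q(y)}\ge\theta_0\ge1-\sum_re_r=1-\rho^2/2.$$
Hence $\mathrm{TV}(P,Q)\le\mathrm{Hel}(P,Q)\le\rho$. $\blacksquare$

**Theorem 3 (Exact unlearning).** FedSel-U is exact. It changes the transcript with probability at most $\rho$ and makes at most $2\rho$ trials in expectation. The same holds for each request in any non-adaptive sequence of admissible deletions.

*Proof.* We first check that the trials are well defined. Since $0\le\theta_r\le1$, we have $W_r\ge0$. By (11) and $\theta_r(1-e_r)=\theta_{r-1}$,
$$\sum_aW_r(ya)\le W_{r-1}(y).$$
For complete transcripts, $\theta_R=1$ gives
$$W_R=\rho Q+\frac{(\sqrt Q-\sqrt P)^2}\rho\ge2\sqrt Q\,\big|\sqrt Q-\sqrt P\big|\ge(Q-P)_+.$$
For the empty prefix,
$$W_0=\rho+\frac{2(1-\theta_0)}\rho\le2\rho.$$

The probabilities in a trial telescope, so a trial accepts $y$ with probability $(Q(y)-P(y))_+/W_0$.

Let $\tau=\mathrm{TV}(P,Q)\le\rho$. Step 3 is entered with probability $\tau$, and nothing remains to prove if $\tau=0$. Otherwise each trial succeeds with probability $\tau/W_0$, and the accepted transcript has law $(Q-P)_+/\tau$. The final transcript therefore has law
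$$\min\{P,Q\}+(Q-P)_+=Q.$$
The expected number of trials is $\tau\cdot W_0/\tau\le2\rho$.

The model and saved state are the same deterministic function of the transcript and $D^-$ as in a fresh run. This proves exactness. The statement for sequences follows by induction on the requests. $\blacksquare$

The selection distributions do not depend on $\Delta$. The same learner therefore handles deletion of several records, or of a whole client, with $\Delta$ replaced by the sensitivity to that request.

### C. Lower Bound

We use correlated sampling [21]. Any family of distributions $p_v$ on a finite set can be sampled jointly so that
$$\Pr[Y_u\ne Y_v]\le2\,\mathrm{TV}(p_u,p_v).\tag{12}$$
To see this, draw independent uniform pairs $(a_i,t_i)$ with $t_i\in[0,1]$, and let $Y_v$ be the first $a_i$ with $t_i<p_v(a_i)$. The first pair accepted by $u$ or $v$ is accepted by both with probability $(1-\mathrm{TV})/(1+\mathrm{TV})\ge1-2\,\mathrm{TV}$.

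Let $b\ge1$ be an integer, let $m$ be a power of two, and put $G=mb$. Let $H$ be an $m\times m$ Hadamard matrix. Define the grid and norm
$$\Gamma=\{0,\dots,31\}^{m\times b},\qquad\|x\|_H=\frac1m\sum_{l,j}|(Hx)_{lj}|.$$
Two grid points are *neighbors* if they differ by one in a single entry.

**Lemma 2 (Rounding the grid cuts an edge).** Let $\Phi:\Gamma\to\Gamma$ be a random map. Suppose that for each $x$ we have $\|\Phi(x)-x\|_H\le b\sqrt m/2$ with probability at least $0.9$. Then some neighbors $x,x'$ satisfy $\Pr[\Phi(x)\ne\Phi(x')]\ge1/124$.

*Proof.* By Cauchy–Schwarz, every $u\in[-\frac12,\frac12]^{m\times b}$ has $\|u\|_H\le b\sqrt m/2$. So the unit cubes centered at integer points of norm at most $b\sqrt m/2$ lie in the ball of radius $b\sqrt m$.

The map $x\mapsto Hx$ has absolute determinant $m^{G/2}$ and takes this ball to the $\ell_1$ ball of radius $G\sqrt m$. The number of such integer points is therefore at most
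$$\frac{(2G\sqrt m)^G}{G!\,m^{G/2}}\le(2e)^G.$$

Let $X$ be uniform on $\Gamma$, and let $\mathbb H$ denote entropy in bits. Fix a realization of $\Phi$, and let $\delta$ be the fraction of points at which the distance bound fails. Conditioning on whether it fails gives
$$\mathbb H(X\mid\Phi(X))\le1+(1-\delta)G\log_2(2e)+5\delta G.$$
Since $\mathbb E\delta\le0.1$, the right side has expectation at most $1+2.7G\le3.7G$.

Let $\zeta$ be the fraction of axis-parallel lines of $\Gamma$ on which $\Phi$ is constant. The chain rule over the $G$ entries gives
$$\mathbb H(X\mid\Phi(X))\ge\sum_i\mathbb H(X_i\mid X_{-i},\Phi(X))\ge5G\zeta.$$
Thus $\mathbb E\zeta\le0.74$, and $\Phi$ is nonconstant on some fixed line with probability at least $1/4$. That line has 31 edges. $\blacksquare$

Define a linear map $A$ with $m2^b$ output coordinates by
$$(Ax)_{l,\sigma}=\sum_j\sigma_j(Hx)_{lj},\qquad l\in[m],\ \sigma\in\{\pm1\}^b.$$
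Its matrix has entries $\pm1$, and $\|Ax\|_\infty\ge\|x\|_H$.

For a one-round $k$-probe protocol whose model is its $B$-bit broadcast, consider the best stability of any learner that is $\alpha$-faithful with probability at least $0.9$ on every dataset. Let $\rho^*$ be the supremum of this value over such protocols.

**Theorem 4 (Optimal stability).** If $\max\{32,B^2\}\le k\le2^B$, $n\ge13B$ and $0<\alpha\le1/248$, then, with universal constants,
$$\rho^*=\Theta\Big(\min\Big\{1,\ \frac{\sqrt{B\log k}}{\alpha n},\ \frac{\log k}{\alpha^2n}\Big\}\Big).$$
The lower bound holds even for learners with unrestricted access to the data.

*Proof.* *Upper bound.* The second term follows from Theorem 2 and (1). For the third, apply the rule to $n_0=\lceil2\ln(20k)/\alpha^2\rceil$ independent uniform draws from $D$. Hoeffding's inequality gives faithfulness with probability $0.9$. Conditional on missing the deleted record, the draws are uniform on $D^-$, so the stability is at most $n_0/n$.

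*Lower bound.* Take $b=\lfloor(\log_2k)/5\rfloor$. Let $m$ be the largest power of two not exceeding $\min\{B/(5b),(248\alpha)^{-2}\}$. Then $m2^b\le k$, $5G\le B$, and
$$b\sqrt m=\Theta\big(\min\{\sqrt{B\log k},\ (\log k)/\alpha\}\big).\tag{13}$$

The protocol has $G$ record types whose statistics are the columns of $A$, and one dummy type with statistic zero. Unused coordinates are zero. Put $n'=n+1$ and $s=\lceil4\alpha n'/(b\sqrt m)\rceil$. For $x\in\Gamma$, let $D_x$ contain $sx_{ij}$ records of type $(i,j)$, padded with dummies to size $n'$. This is possible because
$$31sG\le31G+124\,\alpha\sqrt m\,n'\le n'.$$

The aggregate of $D_x$ is $sAx/n'$. The server's rule returns a grid point whose aggregate is nearest to its input, which takes $5G\le B$ bits. By the triangle inequality, a faithful output $\hat x$ on $D_x$ satisfies
$$\|\hat x-x\|_H\le\|A(\hat x-x)\|_\infty\le2\alpha n'/s\le b\sqrt m/2.$$

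Datasets of neighboring grid points are connected by $s$ deletions and $s$ insertions, performed alternately. A $\rho$-stable learner thus has output laws within TV distance $2s\rho$ on them. Sample all its outputs jointly using (12). Lemma 2 gives $4s\rho\ge1/124$, so
$$\rho=\Omega\big(\min\{1,\ b\sqrt m/(\alpha n)\}\big).$$
Equation (13) completes the proof. $\blacksquare$

### D. Global Zeroth-Order Minimization

**Corollary 1.** Let $\mathcal W$ be a set of at most $2^B$ models, and let $w_1,\dots,w_k$ be probe points with $|\ell(w_j;x)|\le1$. Suppose that for all $w\in\mathcal W$ and all records $x$,
$$\ell(w;x)=\sum_j\gamma_j(w)\,\ell(w_j;x),\qquad\sum_j|\gamma_j(w)|\le C.$$
For every $0<\rho\le1$ there is a $\rho$-TV-stable one-round zeroth-order learner, exactly unlearnable as in Theorem 3, whose excess empirical risk over $\mathcal W$ is always at most
$$\frac{200\,C\sqrt{B\ln(2k)}}{\rho n}.$$

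*Proof.* Use the loss values at the probes as statistics, with the rule $g(v)\in\arg\min_w\sum_j\gamma_j(w)v_j$. An error $\alpha$ in $v$ changes each estimated risk by at most $C\alpha$. A faithful output therefore has excess risk at most $2C\alpha$. Apply (5). $\blacksquare$

For the example in Section V, let each loss be a quadratic polynomial in $K$ seed coefficients, bounded by 1 in absolute value on the unit $\ell_1$ ball. It need not be convex. The probes $0$, $\pm e_i$ and $(e_i+e_j)/2$ determine such a polynomial.

Probe values in $[-1,1]$ force the constant and linear coefficients to have magnitude at most 1, and the entries of the quadratic form at most 8. Hence $C\le10$ on the ball. Rounding an $s$-sparse point toward zero to multiples of $1/(sn)$ changes its loss by at most $17/n$ and gives $B=O(s\log(Kn))$. The excess risk over all $s$-sparse points of the ball is thus $O(\sqrt s\log(Kn)/(\rho n))$.

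### E. Partitions and Embeddings

The *separation modulus* $\mathrm{SEP}(V)$ is the least $\sigma$ with the following property. For every $\delta>0$, there is a random partition of $V$ into sets of diameter at most $\delta$ that separates each pair $u,v$ with probability at most $\sigma\,d(u,v)/\delta$.

We use the gluing theorem of Arora, Lee and Naor [18], in the following form. Let $V$ have $N$ points. Suppose that for every $\tau>0$ and every $T\subseteq V$ with $|T|\ge2$, some 1-Lipschitz map $V\to L_2$ sends all pairs of $T$ at distance at least $\tau$ to distance at least $\tau/(C\sqrt{\log|T|})$. Then $V$ embeds in Hilbert space with distortion $O_C(\sqrt{\log N}\log\log N)$.

**Corollary 2.** Let $V$ have $N\ge4$ points and Markov type 2 with constant $\Lambda$.

1. $\mathrm{SEP}(V)\le18\Lambda\sqrt{\log_2N}$.
2. $V$ embeds in Hilbert space with distortion $O_\Lambda(\sqrt{\log N}\log\log N)$.

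Moreover, for $2\le p\le(\log_2N)/5$, the largest separation modulus of an $N$-point subset of $L_p$ is $\Theta(\sqrt{p\log N})$, with universal constants.

*Proof.* For part 1, apply Theorem 1 to the identity map with $\alpha=\delta/2$, and sample the labels jointly using (12). Points with the same label lie within $\delta$ of each other. A pair is separated with probability at most $4\sqrt{20}\,\Lambda\sqrt{\log_2N}\,d(u,v)/\delta$.

For part 2, let $g$ send each point to a nearest point of $T$, and take $\alpha=\tau/5$. By Theorem 1, the map $v\mapsto\sqrt{p(\cdot\mid v)}$ is $O(\Lambda\sqrt{\log|T|}/\tau)$-Lipschitz. For $v\in T$, its support consists of points of $T$ within $2\alpha$ of $v$. Points of $T$ at distance at least $\tau$ therefore have disjoint supports, and their images are $\sqrt2$ apart. Rescale and apply the gluing theorem.

For $L_p$, the upper bound follows from part 1 and $\Lambda\le4\sqrt{p-1}$.

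For the lower bound, take $b=\lfloor p\rfloor$ and let $m$ be the largest power of two with $5mb\le\log_2N$. Then $|\Gamma|\le N$. Give $\Gamma$ the metric of the norm
$$\|x\|_*=\big(\mathbb E_{l,\sigma}|(Ax)_{l,\sigma}|^p\big)^{1/p},$$
with $(l,\sigma)$ uniform. This makes it a subset of $L_p$ in which neighbors are at distance 1.

For each $l$, keep only a sign vector matching row $l$ of $Hx$. Jensen's inequality then gives
$$\|x\|_*\ge2^{-b/p}\|x\|_H\ge\|x\|_H/2.$$
Take any random partition into sets of diameter at most $\delta=b\sqrt m/4$, and map each set to one of its points. Lemma 2 shows that some neighbors are separated with probability at least $1/124$. Hence
$$\mathrm{SEP}(\Gamma)\ge\frac{b\sqrt m}{496}=\Omega(\sqrt{p\log N}).$$
Adding points to reach exactly $N$ cannot decrease the modulus. $\blacksquare$
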